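\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\W{\mathcal{W}}
\def\Err{\mathcal{E}}
\def\xs{x_\star}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Randomized Kaczmarz for Linear Systems with Missing Data:\\ The Cost of Unknown Row Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Kaczmarz step does not depend on how its equation is scaled. The guarantees for Ma and Needell's mSGD, which solves linear systems whose matrix entries are observed independently with probability $p$, do depend on it. We ask how far this can be repaired. Consider systems with $m$ rows, row-normalized condition number at most $\kappa$, and a solution in the unit ball whose residual in each row is at most $\gamma$ times the row norm. We give a Kaczmarz method for missing data and a lower bound for all solvers. For fixed $p\in(0,1)$, $0<\gamma\le1$ and $\kappa\ge\log^4m$, they show that the best worst-case squared error is
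\[
\min\big\{1,\ \kappa\gamma^2+\kappa^2m^{-\min\{1,\,p/(1-p)\}}\big\}
\]
up to logarithmic factors. In this setting the $1/m$ rate survives unknown row scaling if and only if $p\ge1/2$. For exactly consistent systems ($\gamma=0$), we prove that the best exponent of $1/m$ is of order $p$ as $p\to0$.
\end{abstract}

\section{Introduction}

The equations of a large linear system often come from different sources and have very different magnitudes. With complete data this is harmless, because each equation can be divided by the norm of its row. When entries are missing, that norm is unknown, and a row that looks small may have large entries that were not observed. This work measures the resulting loss.

Let $A\in\R^{m\times n}$ have nonzero rows $A_i$, and let $\W$ be the unit ball of $\R^n$. For $\kappa\ge1$ and $0\le\gamma\le1$, we call $(A,b,\xs)$ a \emph{$(\kappa,\gamma)$-system} if
\begin{equation}\label{eq:class}
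\frac1m\sum_{i=1}^m\frac{A_i^TA_i}{\|A_i\|^2}\succeq\frac1\kappa I,\qquad \xs\in\W,\qquad |A_i\xs-b_i|\le\gamma\|A_i\|\quad\text{for all }i.
\end{equation}
Rescaling an equation does not affect these conditions. Taking traces shows that $n\le\kappa$. Consistent systems have $\gamma=0$, and a small $\gamma>0$ allows, for example, rounding errors. When $\gamma>0$, the vector $\xs$ need not be the least squares solution, which itself depends on the scaling. Given a random binary mask $D$, the problem is:
\begin{equation}\label{eq:problem}
\text{Given } D,\ \tilde A=D\circ A \text{ and } b,\qquad\text{estimate }\xs .
\end{equation}

Ma and Needell~\cite{MN} introduced mSGD, a debiased stochastic gradient method for masks with independent Bernoulli($p$) entries. For a consistent system, with a fresh mask at each of $k$ iterations, their Theorem 1 bounds the expected squared error by a quantity of order at most
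\begin{equation}\label{eq:MN}
\frac{\kappa_A^2\log k}{p^3k},\qquad\text{where}\quad \kappa_A^2=\frac{m\sum_i\|A_i\|^4}{\sigma_{\min}^4(A)}.
\end{equation}
If all rows have the same norm, $\kappa_A$ is the smallest $\kappa$ allowed in \eqref{eq:class}. Rescaling the rows can make $\kappa_A$ arbitrarily large without changing $\kappa$ or the solution. We ask whether any method satisfies \eqref{eq:MN} with $\kappa$ in place of $\kappa_A$.

\textbf{Contributions.} For $p>1/2$ we construct an unbiased estimate of a relaxed Kaczmarz step whose variance is bounded independently of the row and the dimension. This gives the desired rate. For $p\le1/2$, a biased version attains the exponent $p/(1-p)$. We show that no solver improves on these bounds by more than logarithmic factors when $p<1$ is fixed, $\kappa\ge\log^4m$ and $\gamma>0$, however small $\gamma$ is. A second construction shows that for small $p$ the exponent is $O(p)$ even when $\gamma=0$. In that case we determine the exponent only up to a constant factor.

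\subsection{Randomized Kaczmarz and Missing Data}

Randomized Kaczmarz (RK) projects the iterate onto the solution set of a random equation. With uniform row selection it is unaffected by row scaling. Applied to the normalized system, the analyses of Strohmer and Vershynin~\cite{SV} and Needell~\cite{N} show that its expected squared error contracts by a factor $1-1/\kappa$ per step, down to a horizon of $\kappa\gamma^2$. Thus $\kappa$ and $\gamma$ are the usual parameters for complete data.

The correction in mSGD is related to the debiased Gram matrix of Loh and Wainwright~\cite{LW}. It has been combined with averaging~\cite{SBDJ} and extended to partially observed right hand sides, block masks and tensors~\cite{DS,HMS,MNX}. Minimax bounds for regression with missing covariates appear in~\cite{WWBS,RB}. In particular, Wang et al.~\cite{WWBS} prove a lower bound of order $1/(p^2m)$. These works control the sizes of the rows through norm, moment or tail conditions, and $p$ enters their rates through the constant. Here it enters the exponent.

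The threshold $1/2$ and the exponent $p/(1-p)$ are known from lossy population recovery, the problem of estimating the probability of a binary string from erased samples~\cite{DRWY,MS}. They were determined by Polyanskiy, Suresh and Wu~\cite{PSW}; see also De, O'Donnell and Servedio~\cite{DOS}. We borrow two ideas from~\cite{PSW}. Our contour integral is a constructive form of their three-lines argument, and our lower bound for $\gamma>0$ uses a variant of their extremal function. Products of one-coordinate corrections have been used to debias exponential losses~\cite{GKK,RVSP}. Kou, Wang and Meka~\cite{KWM} hide the position of a hyperplane from erased samples by Gaussian moment matching, as we do in Lemma~\ref{lem:gauss}. To our knowledge, the scale-invariant problem \eqref{eq:class}--\eqref{eq:problem}, the estimate of the Kaczmarz step and the exactly consistent construction are new.

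\textbf{Outline.} Section~\ref{sec:mrk} derives the method and states the results. Section~\ref{sec:hard} describes the systems behind the lower bounds, and Section~\ref{sec:conc} concludes. The proofs are in the Appendix.

\section{Randomized Kaczmarz for Missing Data}\label{sec:mrk}

Each entry of $A$ is observed independently with a known probability $p\in(0,1]$. In the \emph{fixed-mask model} \eqref{eq:problem}, the mask is drawn once. In the \emph{fresh-mask model}, used in the experiments of~\cite{MN}, each iteration sees a uniformly random row through a new mask. The distinction matters, since reusing a mask biases the gradient~\cite{SBDJ}. Our upper bound covers both models, and our lower bounds are stated for a fixed mask.

\textbf{Notation.} Put
\[
q=1-p,\qquad \tau=q/p,\qquad \rho=\min\{1,p/q\}.
\]
We write $\|\cdot\|$ for the Euclidean norm of a vector and for the total variation norm of a signed measure, so that a probability measure has norm $1$. The Frobenius norm is $\|\cdot\|_F$. Constants $C$ are absolute, while $c_p,C_p>0$ depend only on $p$. The best worst-case error for \eqref{eq:problem} is
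\[
\Err_m(p,\kappa,\gamma)=\inf_{\hat x}\ \sup_{(A,b,\xs)}\E\|\hat x-\xs\|^2 .
\]
The infimum is over all solvers, which may be randomized and may know $p$, $\kappa$ and $\gamma$. The supremum is over all $(\kappa,\gamma)$-systems with $m$ rows and any number of columns.

\subsection{The method}

The mSGD direction is
\[
p^{-2}\big(\tilde A_i^T(\tilde A_ix-pb_i)-q\,\mathrm{diag}(\tilde A_i^T\tilde A_i)x\big).
\]
The obvious way to make it scale invariant is to divide by $\|\tilde A_i\|^2$, skipping empty rows. This introduces a bias. For $A_i=(1,1)$, $b_i=0$ and the exact solution $x=(s,-s)$, the first coordinate of the normalized direction has mean $qs/2$ rather than $0$.

The normalization must therefore be debiased together with the gradient. Let $v=(A_i,-b_i)^T\in\R^{n+1}$, and write $(x,1)$ for the column vector obtained by appending $1$ to $x$. The first $n$ coordinates of $\|v\|^{-2}vv^T(x,1)$ are
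\begin{equation}\label{eq:step}
\frac{A_i^T(A_ix-b_i)}{\|A_i\|^2+b_i^2},
\end{equation}
a relaxed Kaczmarz step. To estimate this matrix we use the identity
\[
\frac{vv^T}{\|v\|^2}=vv^T\int_0^\infty\prod_{j}e^{-tv_j^2}\,dt,
\]
whose integrand can be corrected one coordinate at a time.

To treat all coordinates alike, the solver discards $b_i$ with probability $q$. Let $\tilde v$ be $v$ with its missing coordinates set to zero. For $z\in\mathbb C$, define the symmetric matrix $\widehat M(z)$ by
\begin{equation}\label{eq:M}
\widehat M_{jl}(z)=\int_0^\infty\frac{\tilde v_j\tilde v_l}{p^{|J|}}\prod_{r\in J}e^{-t\tilde v_r^2}\prod_{r\notin J}\Big(1-\frac{1-z}{p}\big(1-e^{-t\tilde v_r^2}\big)\Big)\,dt,\qquad J=\{j,l\}.
\end{equation}
This is a polynomial in $z$ with real coefficients. A change of variable in $t$ shows that it is unchanged when $v$ is rescaled.

The matrix $\widehat M(0)$ is unbiased for $vv^T/\|v\|^2$. We can bound the variance of $\widehat M(z)$ in the disc $|z-q|<p$, which contains $0$ exactly when $p>1/2$. For smaller $p$ we extrapolate from this disc to the origin. With a parameter $L\ge2$, set
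\begin{equation}\label{eq:K}
\widehat K=\begin{cases}\widehat M(0), & p>1/2,\\[2mm]
\displaystyle\frac1{2\pi\mathrm i}\int_{\re w=\tau+1/L}(1-z)^3\,\widehat M(z)\,\frac{e^{L(w-1)}}{w-1}\,dw,\quad z=\frac{w-1}{w+1}, & p\le1/2.\end{cases}
\end{equation}
The line is traversed upward, and $\widehat K$ is real by conjugate symmetry. Algorithm~\ref{alg} is the resulting iteration. Our results count rows and iterations; we do not analyze the cost of evaluating the integrals.

\begin{algorithm}
\caption{Randomized Kaczmarz for Missing Data (mRK)}\label{alg}
\begin{algorithmic}[1]
\State Input $p$, $\kappa$ and the number of iterations $k$. Set $x_1=0$.
\State If $p\le1/2$, set $L=\max\{2,(\log k)/(2\tau)\}$.
\For{$j=1,\dots,k$}
\State Draw a uniformly random row with a fresh mask, and form $\widehat K$ by \eqref{eq:K}.
\State Let $g_j$ consist of the first $n$ coordinates of $\widehat K(x_j,1)$.
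\State $x_{j+1}=\mathcal P_{\W}\big(x_j-\frac{20\kappa}{j+1}\,g_j\big)$ \Comment{$\mathcal P_\W$ projects onto $\W$.}
\EndFor
\State Output $x_{k+1}$.
\end{algorithmic}
\end{algorithm}

\subsection{Main Results}

The analysis rests on bounds for the bias and the second moment,
\begin{equation}\label{eq:bv}
\Big\|\E\widehat K-\frac{vv^T}{\|v\|^2}\Big\|_F\le\beta,\qquad \E\|\widehat K\|_F^2\le V.
\end{equation}
Lemma~\ref{lem:K} establishes them for every $n$ and every $v\ne0$, with the following values.
\begin{itemize}
\item If $p>1/2$, then $\beta=0$ and $\sqrt V=2e/(2p-1)$.
\item If $p\le1/2$, then $\beta=18Le^{-L}$ and $\sqrt V=11p^{-1}L^{3/2}e^{L(\tau-1)}$.
\end{itemize}
Theorem~\ref{thm:upper} converts these into an error bound in which the row norms do not appear.

\begin{theorem}\label{thm:upper}
Let $(A,b,\xs)$ be a $(\kappa,\gamma)$-system, and define
\[
\varepsilon_p(k)=\frac1{(2p-1)^2k}\quad\text{if }p>\tfrac12,\qquad\qquad \varepsilon_p(k)=\frac{\log^3k}{k^{p/q}}\quad\text{if }p\le\tfrac12.
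\]
\begin{enumerate}
\item[(a)] In the fresh-mask model, Algorithm~\ref{alg} with $k\ge3$ satisfies
\[
\E\|x_{k+1}-\xs\|^2\le10\kappa\gamma^2+C\kappa^2\varepsilon_p(k).
\]
\item[(b)] In the fixed-mask model with $m\ge3$, let $\bar K$ be the average of $\widehat K$ over all rows, with $L$ chosen for $k=m$. A minimizer $\hat x$ of $(x,1)^T\bar K(x,1)$ over $\W$ satisfies
\[
\E\|\hat x-\xs\|^2\le10\kappa\gamma^2+C\kappa^2\varepsilon_p(m).
\]
\end{enumerate}
\end{theorem}

The next theorem shows that when $\gamma>0$, the dependence on each of $m$, $\kappa$ and $\gamma$ is optimal up to logarithmic factors.

\begin{theorem}\label{thm:lower}
For every $p\in(0,1)$ there is $m_0(p)$ such that, for all $m\ge m_0(p)$, $\kappa\ge\log^4m$ and $0<\gamma\le1$,
\[
\Err_m(p,\kappa,\gamma)\ge\frac{1}{\log^{14}m}\,\min\big\{1,\ \kappa\gamma^2+\kappa^2m^{-\rho}\big\}.
\]
\end{theorem}

Although $\gamma$ may be arbitrarily small in Theorem~\ref{thm:lower}, its proof needs $\gamma>0$. Exact equations carry more information, and one might hope that they restore the rate $1/m$. For small $p$ they do not.

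\begin{theorem}\label{thm:exact}
There is an absolute constant $C_\star$ such that, for every $0<p\le1/C_\star$, all $m\ge m_0(p)$ and all $\kappa\ge\log^4m$,
\[
\Err_m(p,\kappa,0)\ge\frac1{\log^8m}\,\min\big\{1,\ \kappa^2m^{-C_\star p}\big\}.
\]
\end{theorem}

The proof gives $C_\star=10^7$. We have not optimized this constant, and the content of the theorem is the order of the exponent as $p\to0$. Combining the three theorems gives the rates for well-conditioned systems.

\begin{corollary}\label{cor}
Fix $p\in(0,1)$ and let $m\to\infty$ with $\log^4m\le\kappa\le m^{o(1)}$. If $0<\gamma\le m^{-1/2}$, then
\[
\Err_m(p,\kappa,\gamma)=m^{-\rho+o(1)}.
\]
If $p\le1/C_\star$, then $m^{-C_\star p-o(1)}\le\Err_m(p,\kappa,0)\le m^{-p/q+o(1)}$.
\end{corollary}

For example, at $p=0.3$, one of the values used in the experiments of~\cite{MN}, the first rate is $m^{-3/7+o(1)}$.

\begin{remark}
The loss in the exponent comes entirely from not knowing one number per row. A solver that is told $\|A_i\|$ can use $\widehat K_{jl}=\tilde v_j\tilde v_l/(p^{|J|}\|v\|^2)$, which satisfies \eqref{eq:bv} with $\beta=0$ and $V=p^{-2}$. By \eqref{eq:batch} below, its error is at most $10\kappa\gamma^2+200\kappa^2/(p^2m)$ for every $p$. Conversely, \eqref{eq:batch} and Corollary~\ref{cor} show that for $p<1/2$, no estimate computed from the masked row alone satisfies \eqref{eq:bv} for all $v$ with $\beta=0$ and $V$ polynomial in $n$.
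\end{remark}

\textbf{Recovering RK.} At $p=1$ we have $\widehat K=vv^T/\|v\|^2$, so mRK takes the Kaczmarz steps \eqref{eq:step} with a decreasing relaxation parameter, followed by projection onto $\W$.

\section{Hard Systems}\label{sec:hard}

Both lower bounds use rows of the same form. Fix $p\in(0,1)$, let $m$ be large, and put
\[
\ell=\lceil\log^3m\rceil,\qquad \bar p=p+1/\log m,\qquad \bar q=1-\bar p,\qquad\bar\tau=\bar q/\bar p.
\]
A \emph{configuration} consists of a finite multiset of real \emph{weights} and a finite number of \emph{flags}. Its \emph{total} is the sum of its weights. It is \emph{small} if it has no flags and the absolute values of its weights sum to at most $4$.

A configuration generates a random row with $1+2\ell$ entries. The first entry is $1$. The others form two blocks of length $\ell$ and start at zero. Each weight is added to a uniformly random entry of the first block, and each flag adds $1/\gamma$ to a uniformly random entry of the second block. All these choices are independent. The right hand side is $0$. For $0\le t\le1$, a configuration with total $t$ gives an equation that is solved exactly by
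\[
x^{(t)}=(\ell+1)^{-1/2}\,(-t,\ 1,\dots,1,\ 0,\dots,0)^T\in\W .
\]
Masking such a row reveals essentially no more than retaining each weight and flag independently with probability $\bar p$. We therefore seek two laws on configurations, compatible with $x^{(0)}$ and $x^{(\Delta)}$, that look alike after this thinning. Both must give enough mass to small configurations, since those rows keep $\kappa$ under control.

The small configurations of the two laws can be told apart, so the large ones must cancel the difference. When $\gamma>0$, one flag makes a row so large that it may have any total in $[-1,1]$. Flagged rows can then be assigned freely to either law, and we choose the distribution of the number of flags to achieve the cancellation.

When $\gamma=0$ there are no flags, and each row must solve its own system exactly. Here we use weights that are the increments of a random closed walk, with one increment shifted to give the required total. The shift is nearly invisible unless every increment is retained. We cancel the remaining discrepancy with configurations that contain each increment a Poisson number of times. These have the wrong totals, but less than half as much mass, so the correction can be repeated and the resulting series converges.

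\section{Conclusion}\label{sec:conc}

For $p\ge1/2$, the $1/k$ rate of mSGD can be made independent of row scaling, with a logarithmic loss at $p=1/2$. For $p<1/2$ this is impossible as soon as a positive relative residual is allowed, and mRK attains the best exponent $p/(1-p)$. For exactly consistent systems the exponent is of order $p$ as $p\to0$. We do not know its exact value in that case, or whether the threshold is still $1/2$.

\section{Appendix}

Lemmas~\ref{lem:M} and~\ref{lem:K} bound the moments of the estimate and lead to Theorem~\ref{thm:upper}. Lemma~\ref{lem:reduce} reduces both lower bounds to statements about configurations. The last two subsections construct the required laws.

\begin{lemma}\label{lem:M}
The mean $M(z)=\E\widehat M(z)$ does not depend on $p$, and $M(0)=vv^T/\|v\|^2$. With $z=(w-1)/(w+1)$,
\begin{align*}
\big(\E\|\widehat M(z)\|_F^2\big)^{1/2}&\le\frac{2e}{p\,|1-z|^2(\re w-\tau)}&&\text{if }\re w>\tau,\\
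\|M(z)\|_F&\le\frac{2e}{|1-z|^2\re w}&&\text{if }\re w>0.
\end{align*}
\end{lemma}

\begin{proof}
Put $\phi_r=e^{-tv_r^2}$ and $\theta=(z-q)/p$. Let $Y_r$ be the factor of \eqref{eq:M} indexed by $r\notin J$. It equals $1$ if coordinate $r$ is missing and $\phi_r+\theta(1-\phi_r)$ otherwise. By independence,
\[
M_{jl}(z)=\int_0^\infty v_jv_l\prod_{r\in J}\phi_r\prod_{r\notin J}\big(\phi_r+z(1-\phi_r)\big)\,dt .
\]
This proves the first two claims.

Let $\eta=p(1-|\theta|^2)$. Since $1-\theta=(1-z)/p$ and $2/(1-z)=w+1$,
\[
\eta=p\big(2\re(1-\theta)-|1-\theta|^2\big)=|1-z|^2(\re w-\tau).
\]
Suppose that $\re w>\tau$, so that $0<\eta\le1$. Convexity of $|\cdot|^2$ gives
\[
\E|Y_r|^2\le q+p\big(\phi_r+|\theta|^2(1-\phi_r)\big)=1-\eta(1-\phi_r)\le e^{-\eta(1-\phi_r)}.
\]
Let $\Lambda(t)=\sum_r(1-\phi_r)$, so that $\Lambda'(t)=\sum_rv_r^2\phi_r$. Because $|J|\le2$, the integrand of \eqref{eq:M} has second moment at most
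\[
p^{-2}\,v_j^2\phi_j\,v_l^2\phi_l\,e^{-\eta(\Lambda-2)}.
\]
The sum of these bounds over $j$ and $l$ is at most $e^2p^{-2}(\Lambda')^2e^{-\eta\Lambda}$. By Minkowski's integral inequality,
\[
\big(\E\|\widehat M(z)\|_F^2\big)^{1/2}\le\frac ep\int_0^\infty\Lambda'(t)e^{-\eta\Lambda(t)/2}\,dt\le\frac{2e}{p\eta}.
\]
The bound on $M(z)$ is the case $p=1$, in which $\widehat M=M$ and $\tau=0$.
\end{proof}

\begin{lemma}\label{lem:K}
The bounds \eqref{eq:bv} hold with the values of $\beta$ and $V$ listed there.
\end{lemma}

\begin{proof}
For $p>1/2$, apply Lemma~\ref{lem:M} at $w=1$ and note that $p(1-\tau)=2p-1$.

Let $p\le1/2$, so that $\tau\ge1$. For $a>0$ with $a\ne1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:line}
\int_{\re w=a}\frac{|dw|}{|w+1||w-1|}\le\frac\pi{\sqrt{|a^2-1|}}.
\end{equation}
On the line $a=\tau+1/L$ we have $a^2-1\ge2/L$. Using Lemma~\ref{lem:M}, the identity $|1-z|=2/|w+1|$ and Minkowski's inequality,
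\[
\big(\E\|\widehat K\|_F^2\big)^{1/2}\le\frac1{2\pi}\cdot\frac{4eL}p\cdot e^{L(\tau-1)+1}\cdot\pi\sqrt{L/2}\le\frac{11L^{3/2}}p\,e^{L(\tau-1)}.
\]

The mean $\E\widehat K$ is the integral in \eqref{eq:K} with $M$ in place of $\widehat M$. Move the line to $\re w=1/L\le1/2$. This is allowed because the integrand is $O(|w|^{-4})$ at infinity in the strip between the lines. The only pole crossed is $w=1$, and its residue is $M(0)$. By Lemma~\ref{lem:M} and \eqref{eq:line},
\[
\|\E\widehat K-M(0)\|_F\le\frac1{2\pi}\cdot4eL\cdot e^{1-L}\cdot\frac{2\pi}{\sqrt3}\le18Le^{-L}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $K$ be the average of $vv^T/\|v\|^2$ over the rows, and put $\mu=1/(5\kappa)$. By \eqref{eq:class}, $|b_i|\le2\|A_i\|$. For $x\in\W$, write $\xi=x-\xs$ and $r_i=A_i\xs-b_i$. Then
\[
(\xi,0)^TK(x,1)=\frac1m\sum_i\frac{(A_i\xi)(A_i\xi+r_i)}{\|A_i\|^2+b_i^2}\ge\frac1{2m}\sum_i\frac{(A_i\xi)^2-r_i^2}{\|A_i\|^2+b_i^2}\ge\frac\mu2\|\xi\|^2-\frac{\gamma^2}2 .
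\]
Replacing $K$ by any matrix $K'$ changes the left side by at most $\sqrt2\,\|\xi\|\,\|K'-K\|_F$. Hence
\begin{equation}\label{eq:mono}
(\xi,0)^TK'(x,1)\ge\frac\mu4\|\xi\|^2-\frac{\gamma^2}2-\frac2\mu\|K'-K\|_F^2 .
\end{equation}

For (a), the step size is $\alpha_j=4/(\mu(j+1))$. Put $E_j=\E\|x_j-\xs\|^2$. The projection does not increase the distance to $\xs$, and $\E\|g_j\|^2\le2V$. Condition on $x_j$ and apply \eqref{eq:mono} with $K'=\E\widehat K$, the mean over the row and the mask. This gives
\[
E_{j+1}\le\frac{j-1}{j+1}E_j+\alpha_j\Big(\gamma^2+\frac{4\beta^2}\mu\Big)+2V\alpha_j^2 .
\]
Multiplying by $j(j+1)$ and summing over $j\le k$, we obtain
\[
E_{k+1}\le\frac{2\gamma^2}\mu+\frac{8\beta^2}{\mu^2}+\frac{32V}{\mu^2k}=10\kappa\gamma^2+200\kappa^2\Big(\beta^2+\frac{4V}k\Big).
\]

For (b), first-order optimality on the convex set $\W$ gives $(\hat x-\xs,0)^T\bar K(\hat x,1)\le0$. This does not require the objective to be convex. The masks of different rows are independent, so $\E\|\bar K-K\|_F^2\le\beta^2+V/m$. By \eqref{eq:mono},
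\begin{equation}\label{eq:batch}
\E\|\hat x-\xs\|^2\le10\kappa\gamma^2+200\kappa^2\Big(\beta^2+\frac Vm\Big).
\end{equation}

Lemma~\ref{lem:K} now proves both parts for $p>1/2$. Let $p\le1/2$. If $k<e^{4\tau}$, then $\varepsilon_p(k)\ge e^{-4}$, and the claim holds because the squared error is at most $4$. Otherwise $L=(\log k)/(2\tau)\le p\log k$, and
\[
e^{-2L}=e^{2L(\tau-1)}/k=k^{-p/q}.
\]
Therefore $\beta^2+V/k\le C\varepsilon_p(k)$. Taking $k=m$ handles (b).\qed

\subsection{Reduction to configurations}

From now on $m$ is sufficiently large in terms of $p$, and we use the notation of Section~\ref{sec:hard}.

The finite signed measures on configurations form a commutative Banach algebra. The product is convolution with respect to the union of configurations, and the unit $1$ is the point mass at the empty configuration. Let $\delta_h$ be the point mass at the single weight $h$, let $u_h=\delta_h-1$, and let $y$ be the point mass at a single flag.

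Let $T$ be the thinning operator, which retains each weight and flag independently with probability $\bar p$. It is linear, positive and multiplicative, and it does not increase norms. Moreover,
\[
Tu_h=\bar p\,u_h,\qquad Ty=\bar q+\bar p\,y.
\]

\begin{lemma}\label{lem:reduce}
Let $\log^4m\le\kappa\le\sqrt m$ and $0<\Delta\le1$. Suppose that $P_0$ and $P_\Delta$ are probability measures on configurations with the following properties.
\begin{enumerate}
\item[(i)] For $t\in\{0,\Delta\}$, $P_t$-almost every configuration either has no flags and total $t$, or has a flag and total in $[-1,1]$. If $\gamma=0$, there are no flags.
\item[(ii)] Each measure gives probability at least $100/\kappa$ to small configurations.
\item[(iii)] The laws of $m$ independent thinned samples satisfy $\|(TP_0)^{\otimes m}-(TP_\Delta)^{\otimes m}\|\le1$.
\end{enumerate}
Then $\Err_m(p,\kappa,\gamma)\ge\Delta^2/(20(\ell+1))$.
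\end{lemma}

\begin{proof}
For each $t$ we build a random system with $\xs=x^{(t)}$. For each of the $2\ell$ block coordinates $j$, include $\lfloor m/(4\ell)\rfloor$ copies of the equation $x_j=x_j^{(t)}$. These equations do not depend on $t$. Generate the remaining rows, of which there are at least $m/2$, independently from $P_t$.

\emph{Residuals.} A row without flags has residual zero. A flagged row has norm at least $1/\gamma$ and residual at most $2/\sqrt{\ell+1}\le1$. Thus the residual condition in \eqref{eq:class} holds.

\emph{Conditioning.} The expected number of small configurations is at least $50m/\kappa\ge50\sqrt m$. By Chebyshev's inequality, with probability $1-o(1)$ we can select $\lceil34m/\kappa\rceil\le35m/\kappa$ of them. Each gives a row $a=(1,a')$ with $\|a'\|\le4$. For any vector $\xi=(\xi_0,\xi')$,
\[
\frac{(a\xi)^2}{\|a\|^2}\ge\frac{\xi_0^2/2-16\|\xi'\|^2}{17}\ge\frac{\xi_0^2}{34}-\|\xi'\|^2 .
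\]
Keeping only the selected rows and the coordinate equations,
\[
\frac1m\sum_i\frac{(A_i\xi)^2}{\|A_i\|^2}\ge\frac{\xi_0^2}\kappa+\Big(\frac1{8\ell}-\frac{35}\kappa\Big)\|\xi'\|^2\ge\frac{\|\xi\|^2}\kappa,
\]
since $\kappa\ge288\ell$ for large $m$. So we have a $(\kappa,\gamma)$-system with probability $1-o(1)$.

\emph{Observations.} By Hoeffding's inequality, a given block of a given row has more than $\bar p\ell$ observed entries with probability at most $e^{-2\ell/\log^2m}\le m^{-2}$. With probability at least $1-2/m$, this happens in no block. Fix such a mask. If a block has $s$ observed entries, each of its weights or flags independently lands in one of them with probability $s/\ell\le\bar p$. The observed row can therefore be simulated from a sample of $TP_t$: retain each item with probability $s/(\ell\bar p)$, and place it in a uniformly random observed entry of its block. This simulation does not depend on $t$.

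By (iii), the two error probabilities of any test of $t=0$ against $t=\Delta$ sum to at least $1/2-o(1)$. Apply this to the test that selects the $x^{(t)}$ nearest to $\hat x$. For one value of $t$, with probability at least $1/4-o(1)\ge1/5$, the system satisfies \eqref{eq:class} and
\[
\|\hat x-x^{(t)}\|\ge\tfrac12\|x^{(0)}-x^{(\Delta)}\|=\frac{\Delta}{2\sqrt{\ell+1}}.
\]
The mask is independent of the system, so some fixed $(\kappa,\gamma)$-system has at least the claimed expected error.
\end{proof}

Since $\Err_m$ is nondecreasing in $\kappa$, a lower bound proportional to $\min\{1,\kappa^2m^{-a}\}$ with $a\le1$ need only be proved for $\kappa\le\sqrt m$. We assume this whenever we use Lemma~\ref{lem:reduce}, and we put
\[
\omega=200/\kappa\le1/2.
\]

Both constructions use the following consequence of the Markov brothers' inequality~\cite[Section 5.2]{BE}. If $f$ is a real polynomial of degree at most $d$ and $I$ is a compact interval, then
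\begin{equation}\label{eq:markov}
\max_I|f^{(r)}|\le\Big(\frac2{|I|}\Big)^r\frac{d^{2r}}{r!}\max_I|f|.
\end{equation}
By the Hahn--Banach and Riesz theorems, a linear functional on these polynomials, with the supremum norm on $I$, is represented by a signed measure on $I$ of the same norm.

\subsection{Proof of Theorem~\ref{thm:lower}}

Choose $R=\lceil C_p\log m\rceil$ so that $3\bar p^{\,R}+3/\sqrt{R!}\le m^{-2}$. Let $Z_1,\dots,Z_R$ be independent standard Gaussians with average $\bar Z$. Let $\Gamma_t$ be the law of the configuration with weights $(Z_j-\bar Z+t)/R$, $1\le j\le R$, and no flags. Its total is $t$. For $|t|\le1$ the expected sum of the absolute weights is at most $2$, so it is small with probability at least $1/2$.

The measures $\Gamma_0$ and $\Gamma_\Delta$ are mutually singular. After thinning, however, their difference can be imitated by a signed measure whose norm is proportional to $\Delta$.

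\begin{lemma}\label{lem:gauss}
For $0<\Delta\le R^{-3}$ there is a nonzero signed measure $\nu$ on $[-1/R,1/R]$ such that $\int d\nu=0$, $\|\nu\|\le R^3\Delta$, and $\sigma=\int\Gamma_t\,d\nu(t)$ satisfies
\[
\|T(\Gamma_\Delta-\Gamma_0-\sigma)\|\le m^{-2}.
\]
\end{lemma}

\begin{proof}
Let $\nu$ represent the functional $f\mapsto f(\Delta)-f(0)$ on polynomials of degree at most $R$. Then $\nu\ne0$ and $\int d\nu=0$, and \eqref{eq:markov} with $r=1$ gives $\|\nu\|\le R^3\Delta$. Thus $\Gamma_\Delta-\Gamma_0-\sigma=\int\Gamma_t\,d\nu'(t)$, where $\|\nu'\|\le3$ and $\nu'$ annihilates those polynomials.

Condition on the set $J$ of retained indices. The full set contributes at most $3\bar p^{\,R}$, and the empty set contributes zero. If $0<|J|=s<R$, then $(Z_j-\bar Z+t)_{j\in J}$ is Gaussian with mean $t\mathbf 1$ and covariance $I-\mathbf 1\mathbf 1^T/R$. Its density relative to the case $t=0$ is
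\[
e^{taZ-t^2a^2/2}=\sum_{i\ge0}\frac{(ta)^i}{i!}\mathrm{He}_i(Z),\qquad a^2=\frac{s}{1-s/R}\le R^2.
\]
Here $Z$ is standard Gaussian when $t=0$, and the Hermite polynomials $\mathrm{He}_i(Z)$ are orthogonal with second moments $i!$. Integration against $\nu'$ removes the terms with $i\le R$. Since $|ta|\le1$, the $L^2$ norm of the remainder, and hence its $L^1$ norm, is at most $3(\sum_{i>R}1/i!)^{1/2}\le3/\sqrt{R!}$. Averaging over $J$ completes the proof.
\end{proof}

\emph{The flags.} For $L\ge0$ consider the following function on the unit disc, adapted from~\cite{PSW}:
\[
f_L(\zeta)=(1-\zeta)^4\exp\Big(-\frac{2L\zeta}{1-\zeta}\Big).
\]
The exponential has modulus at most $e^L$. Differentiating twice gives $|f_L''|\le48(1+L)^2e^L$. Also $f_L(0)=1$ and $|f_L'(0)|=4+2L$. By Cauchy's estimate, the $j$th Taylor coefficient of $f_L$ has modulus at most
\[
\frac{\Theta}{(j+1)^2},\qquad\text{where }\Theta=C(1+L)^2e^L.
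\]
Hence $F=f_L(y)$ is a finite signed measure on the number of flags. Direct substitution gives
\[
f_L(\bar q+\bar p\zeta)=\bar p^{\,4}e^{-2L\bar\tau}f_{L/\bar p}(\zeta).
\]
Apply the coefficient bound to $f_{L/\bar p}$ and use $1/\bar p=\bar\tau+1$. It follows that the coefficient of $y^j$ in $TF$ has modulus at most $\Theta e^{-L\bar\tau}/(j+1)^2$.

Define the probability measure
\[
B=\sum_{i\ge1}\frac{y^i}{i(i+1)}.
\]
The constant coefficient of $TB$ is at least $\bar q/2$. For $j\ge1$, let $X$ be the time of the $(j+1)$st success in Bernoulli($\bar p$) trials. By Jensen's inequality, the coefficient of $y^j$ in $TB$ is
\[
\sum_{i\ge j}\frac1{i(i+1)}\binom ij\bar p^{\,j}\bar q^{\,i-j}\ge\frac{\E X^{-2}}{\bar p}\ge\frac{\bar p}{(j+1)^2}.
\]
We have shown the following inequalities between measures:
\begin{equation}\label{eq:dom}
|F-1|\le\Theta B,\qquad |TF|\le C_p\Theta e^{-L\bar\tau}\,TB .
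\end{equation}

\emph{The two laws.} Take $\nu$ and $\sigma$ from Lemma~\ref{lem:gauss}. Let $\bar\Gamma=\|\nu\|^{-1}\int\Gamma_t\,d|\nu|(t)$, so that $|\sigma|\le R^3\Delta\,\bar\Gamma$. Set
\[
P_0=\omega\Gamma_0+(1-\omega)\bar\Gamma B,\qquad P_\Delta=\omega\Gamma_\Delta+(1-\omega)\bar\Gamma B+\omega\sigma(F-1),
\]
and put $\epsilon=\omega R^3\Delta\Theta$. If $\epsilon\le1/2$, then $P_\Delta\ge0$ by \eqref{eq:dom}. Both measures have mass one, because $\sigma$ has mass zero. Every configuration charged by $B$ or $F-1$ has a flag, so conditions (i) and (ii) of Lemma~\ref{lem:reduce} hold.

To check (iii), let $Q=TP_0+\omega\,T\sigma\,TF$. Then
\[
\|TP_\Delta-Q\|=\omega\|T(\Gamma_\Delta-\Gamma_0-\sigma)\|\le m^{-2},\qquad |Q-TP_0|\le C_p\,\epsilon\,e^{-L\bar\tau}\,TP_0 .
\]
Suppose that, for a sufficiently small $c_p$,
\begin{equation}\label{eq:eps}
\epsilon\le c_p\min\{1,\ e^{L\bar\tau}/\sqrt m\}.
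\end{equation}
Then $Q$ is a probability measure with $\chi^2(Q\,\|\,TP_0)\le1/(4m)$. The quantity $1+\chi^2$ is multiplicative over independent samples, and the total variation norm of a difference is at most $\sqrt{\chi^2}$. Therefore
\[
\|(TP_0)^{\otimes m}-(TP_\Delta)^{\otimes m}\|\le\sqrt{e^{1/4}-1}+1/m\le1.
\]

\emph{The parameters.} Take $L=0$ if $p>1/2$, and $L=(\log m)/(2\bar\tau)$ otherwise. In the second case $e^{L\bar\tau}=\sqrt m$, and $e^L\le Cm^{\rho/2}$ because $1/\bar\tau=\rho+O(1/\log m)$. In both cases \eqref{eq:eps} holds for
\[
\Delta=c_pR^{-3}\min\{1,\ \kappa m^{-\rho/2}\log^{-2}m\}
\]
with a smaller constant $c_p$. Lemma~\ref{lem:reduce} gives
\[
\Err_m\ge c_p(\log m)^{-13}\min\{1,\kappa^2m^{-\rho}\}.
\]

\emph{The horizon.} For any $\kappa\ge4$, take the rows $(\pm2\kappa^{-1/2},1)$ with alternating signs, and let $b=0$. The normalized Gram matrix is at least $\frac14\mathrm{diag}(4/\kappa,1)\succeq I/\kappa$. Both vectors $\xs=\pm(\min\{1,\gamma\sqrt\kappa/2\},0)^T$ satisfy \eqref{eq:class} for the same data. Hence $\Err_m\ge\min\{1,\kappa\gamma^2/4\}$. The larger of the two lower bounds proves the theorem for large $m$.\qed

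\subsection{Proof of Theorem~\ref{thm:exact}}

Let $p\le10^{-7}$. In this subsection configurations have integer weights and no flags; we rescale the weights at the end. We say that a measure has total $s$ if it is supported on configurations with total $s$. Put
\[
d=\lceil2\log_2m\rceil,\qquad N=\lceil10^5\bar p\,d\rceil .
\]
For large $m$ we have $\bar p\le2p$ and $2N\le d$. Define the seminorm (a Peetre $K$-functional)
\[
[\sigma]=\inf_\psi\big\{\|\psi\|+2^d\|T(\sigma-\psi)\|\big\},
\]
where $\psi$ ranges over finite signed measures. It is small when a measure of small norm imitates $\sigma$ very accurately after thinning. From the definition, $[\sigma]\le\|\sigma\|$ and $[\sigma\sigma']\le[\sigma]\,\|\sigma'\|$.

The first lemma uses repeated weights to imitate a high-order difference with very little mass.

\begin{lemma}\label{lem:poisson}
For $N\le r\le d$ and any integers $h_1,\dots,h_r$, we have $[u_{h_1}\cdots u_{h_r}]\le100^{-r}$.
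\end{lemma}

\begin{proof}
For $\lambda\ge0$, the element $e^{\lambda u_h}$ is a probability measure, namely the law of a Poisson($\lambda$) number of copies of $h$. Thus
\[
\Phi(\lambda)=\prod_{j=1}^r\big(e^{\lambda u_{h_j}}-1\big)=\sum_{i\ge r}\lambda^i\Phi_i
\]
satisfies $\|\Phi(\lambda)\|\le2^r$ for all $\lambda\ge0$. Its coefficients satisfy
\[
\Phi_r=u_{h_1}\cdots u_{h_r},\qquad\|\Phi_i\|\le(2r)^i/i!,\qquad T\Phi_i=\bar p^{\,i}\Phi_i.
\]
Let $\lambda_0=d/(4er\bar p)$. Let $\nu$ be a signed measure on $[0,\lambda_0]$ representing $f\mapsto f^{(r)}(0)/r!$ on polynomials of degree at most $d$. By \eqref{eq:markov} and $r!\ge(r/e)^r$,
\[
\|\nu\|\le\Big(\frac2{\lambda_0}\Big)^r\frac{d^{2r}}{(r!)^2}\le\Big(\frac{8e^3\bar p\,d}r\Big)^r\le600^{-r}.
\]
Put $\psi=\int\Phi\,d\nu$. Then $\|\psi\|\le2^r\|\nu\|$, and
\[
\|T(\psi-\Phi_r)\|\le\|\nu\|\sum_{i>d}\frac{(2r\bar p\lambda_0)^i}{i!}\le\|\nu\|\sum_{i>d}\Big(\frac d{2i}\Big)^i\le2^{-d}\|\nu\| .
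\]
Hence $[\Phi_r]\le(2^r+1)600^{-r}\le100^{-r}$.
\end{proof}

We now define the closed walks. Given a positive integer $H$, let $S_1,\dots,S_r$ be independent and uniform on $\{1,\dots,H\}$. For an integer $s$, let $G^r_s$ be the law of the configuration with weights
\[
h_j=S_{j+1}-S_j\quad(j<r),\qquad h_r=S_1-S_r+s .
\]
It has total $s$.

\begin{lemma}\label{lem:cycle}
For $N\le r\le d$, we have $[G^r_s-G^r_0]\le2\cdot100^{-r}+2r3^r|s|/H$.
\end{lemma}

\begin{proof}
Expand
\[
G_s^r=\E\prod_{j=1}^r(1+u_{h_j})=\sum_{J\subseteq\{1,\dots,r\}}\E\prod_{j\in J}u_{h_j},
\]
and expand $G_0^r$ in the same way. By Lemma~\ref{lem:poisson}, each of the two terms with $|J|=r$ has seminorm at most $100^{-r}$.

For any other $J$, choose $i\notin J$. If $i=r$, the term does not depend on $s$. If $i<r$, the vector $(h_j)_{j\in J}$ with shift $s$ is obtained from the one with shift $0$ by adding $s$ to $S_1,\dots,S_i$. This changes the law of $(S_1,\dots,S_r)$ by at most $2r|s|/H$ in norm. The two terms indexed by $J$ therefore differ by at most $2^{|J|}\cdot2r|s|/H$ in norm. Finally, $\sum_J2^{|J|}=3^r$.
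\end{proof}

The next lemma imitates the empty configuration by a difference of two nonnegative measures whose totals can be prescribed separately.

\begin{lemma}\label{lem:trace}
For any integers $s$ and $s'$ there are nonnegative measures $X$ with total $s$ and $Y$ with total $s'$ such that
\[
\|X\|+\|Y\|\le8^N,\qquad[1-X+Y]\le1/3 .
\]
\end{lemma}

\begin{proof}
Let $a=N\binom{2N-1}N\le N4^N$, and define the polynomial
\[
\chi(\zeta)=a\int_0^\zeta(t-t^2)^{N-1}dt=\sum_{r=N}^{2N-1}\chi_r\zeta^r .
\]
Then $\chi(1)=1$ by the beta integral, and $\sum_r|\chi_r|\le a2^{N-1}/N\le8^N$.

Consider the $H\times H$ matrices over our algebra with entries $\Pi_{ij}=1/H$ and $U_{ij}=u_{j-i}/H$. Put $W_t=\Pi+tU$. We have $\Pi^2=\Pi$ and $\tr\Pi=1$, so $\tr\chi(W_0)=1$. The entries of $W_1$ are $\delta_{j-i}/H$, so $\tr W_1^r=G_0^r$. The trace is cyclic because the algebra is commutative. Differentiating $\tr\chi(W_t)$ therefore gives
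\begin{align*}
\sum_r\chi_rG_0^r-1&=a\int_0^1\tr\big((W_t-W_t^2)^{N-1}U\big)\,dt\\
&=a\int_0^1t^{N-1}\tr\big((U-\Pi U-U\Pi-tU^2)^{N-1}U\big)\,dt .
\end{align*}
Expanding the last power produces $4^{N-1}$ words in $\Pi$ and $U$, with coefficients of modulus at most one. Each word contains between $N$ and $2N-1$ letters $U$, and its trace is an average of products of that many factors $u_h$. By Lemma~\ref{lem:poisson}, for every $H$,
\[
\Big[\sum_r\chi_rG_0^r-1\Big]\le\frac aN\,4^{N-1}100^{-N}\le0.04 .
\]

By Lemma~\ref{lem:cycle}, we can take $H$ so large that $[G_s^r-G_0^r]$ and $[G_{s'}^r-G_0^r]$ are at most $3\cdot100^{-N}$ for all $N\le r<2N$. Set
\[
X=\sum_{\chi_r>0}\chi_rG_s^r,\qquad Y=\sum_{\chi_r<0}|\chi_r|G_{s'}^r.
\]
Then $\|X\|+\|Y\|\le8^N$ and $[1-X+Y]\le0.04+3\cdot(0.08)^N\le1/3$.
\end{proof}

Successive approximation, as in the proof of the open mapping theorem, now removes the error $1/3$.

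\begin{lemma}\label{lem:iterate}
If $[\sigma]<\epsilon$, there are nonnegative measures $P$ with total $0$ and $Q$ with total $1$ such that
\[
\|P\|+\|Q\|\le2\cdot8^N\epsilon,\qquad\|T(\sigma-P+Q)\|\le2^{1-d}\epsilon .
\]
\end{lemma}

\begin{proof}
We first claim that for any finite signed measure $\psi$ there are nonnegative measures $P'$ with total $0$ and $Q'$ with total $1$ such that
\begin{equation}\label{eq:onestep}
\|P'\|+\|Q'\|\le8^N\|\psi\|,\qquad[\psi-P'+Q']\le\|\psi\|/3 .
\end{equation}
There are countably many configurations, so $\psi$ is an absolutely convergent sum of atoms. It suffices to treat one atom and add the results. Suppose that $\psi$ is an atom at a configuration with total $h$. If $\psi$ is positive, apply Lemma~\ref{lem:trace} with $(s,s')=(-h,1-h)$ and take $P'=\psi X$, $Q'=\psi Y$. If it is negative, use $(s,s')=(1-h,-h)$ and take $P'=-\psi Y$, $Q'=-\psi X$. In both cases $\psi-P'+Q'=\psi(1-X+Y)$, which proves \eqref{eq:onestep}.

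Choose $\psi_0$ with $\|\psi_0\|+2^d\|T(\sigma-\psi_0)\|\le\epsilon$. Given $\psi_{j-1}$ of norm at most $2^{1-j}\epsilon$, take $P'_j$ and $Q'_j$ from \eqref{eq:onestep}. Since $1/3<1/2$, there is $\psi_j$ with
\[
\|\psi_j\|+2^d\|T(\psi_{j-1}-P'_j+Q'_j-\psi_j)\|\le2^{-j}\epsilon .
\]
Put $P=\sum_{j\ge1}P'_j$ and $Q=\sum_{j\ge1}Q'_j$. The bound on their norms follows by summing a geometric series. The second bound follows by telescoping, because $\|\psi_j\|\to0$.
\end{proof}

We can now prove the theorem. Take $H=\lceil16N24^N\omega\rceil$ and $\sigma=\omega(G_1^N-G_0^N)$. By Lemma~\ref{lem:cycle},
\[
8^N[\sigma]\le2\omega(0.08)^N+\frac{2N24^N\omega}H\le0.08+\frac18<\frac14 .
\]
Apply Lemma~\ref{lem:iterate} with $\epsilon=8^{-N}/4$. The nonnegative measures $\omega G_0^N+P$ and $\omega G_1^N+Q$ have totals $0$ and $1$, and their masses lie in $[\omega,1]$. Their images under $T$ differ by at most $2^{-d}\le m^{-2}$ in norm. After both are normalized to probability measures, these images differ by at most $2m^{-2}/\omega\le m^{-3/2}$.

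Multiply every weight by $\Delta=1/(NH)$, and call the resulting laws $P_0$ and $P_\Delta$. We check the conditions of Lemma~\ref{lem:reduce} with $\gamma=0$.
\begin{enumerate}
\item[(i)] There are no flags, and the totals are exactly $0$ and $\Delta$.
\item[(ii)] A configuration from $G_0^N$ or $G_1^N$ has $N$ weights of modulus at most $H$, so it is small after rescaling. These configurations have probability at least $\omega$.
\item[(iii)] The $m$-fold products of the thinned laws differ by at most $m\cdot m^{-3/2}\le1$.
\end{enumerate}
By the choice of $H$,
\[
\Delta^2\ge\frac{\min\{1,\kappa^224^{-2N}\}}{CN^4}.
\]
For large $m$ we have $N\le d\le3\log m$ and $N\le6\cdot10^5p\log m+1$. The last inequality gives $24^{2N}\le m^{10^7p}$. Lemma~\ref{lem:reduce} now yields
\[
\Err_m(p,\kappa,0)\ge\frac{\min\{1,\kappa^2m^{-10^7p}\}}{C\log^7m},
\]
which proves the theorem with $C_\star=10^7$.\qed

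\end{document}
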